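\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\title{\bf Estimating Social Effects with a Randomized Network under Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the Generalized Method of Moments (GMM) estimator of the linear-in-means model in which a randomized network instruments an endogenous one. The limit theorem of Chan et al.\ (2026) for this estimator requires $\psi$-dependence, sparsity, more than four moments, and strong instruments. We base inference on the randomization instead. When agents are assigned to positions uniformly at random, possibly within strata, the moment vector is asymptotically mixed normal under any dependence among agents and any process of link formation, given slightly more than two moments. The instrumental network may be weighted, directed, and arbitrarily dense. Apart from a skewness condition that the choice of controls can enforce, it needs only vanishing leverage, and under complete randomization this requirement is also necessary. Under rank and first-stage conditions, ordinary robust standard errors are valid even when the estimator has a non-normal limit. Anderson--Rubin confidence sets need no first-stage condition. Network HAC standard errors, by contrast, can be too small.
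\end{abstract}

\section{Introduction}

Empirical work on social interactions usually starts from the \emph{linear-in-means} model (Manski, 1993; Bramoull\'e, Djebbari, and Fortin, 2009), in which the outcomes of $n$ agents satisfy
\begin{equation}\label{lmm}
y=\beta_0Wy+WX\delta_0+\widetilde X\gamma_0+\varepsilon .
\end{equation}
Here $W$ is the adjacency matrix of the social network, $X$ is an $n\times K$ matrix of characteristics with rows $x_i^\top$, and $\widetilde X$ has rows $\widetilde x_i^\top=[1,x_i^\top]$. The peer effect $\beta_0$ and the contextual effects $\delta_0$ are hard to estimate because agents choose their links, so that $W$ depends on $\varepsilon$.

Chan, Estrada, Huynh, Jacho-Ch\'avez, Lam, and S\'anchez-Arag\'on (2026) address this problem with a second network $W_0$ that was randomly assigned, such as a seating chart. They use $W_0X,\dots,W_0^pX$ as instruments, and their Theorem 2 states that the resulting GMM estimator is root-$n$ asymptotically normal. The theorem rests on their Assumptions 4--8, adapted from Kojevnikov, Marmer, and Song (2021). Dependence must decay with distance in the endogenous network, that network must be sparse relative to the decay, and the moment functions must have more than four moments. The first two conditions restrict the formation process that the method is meant to leave unspecified. Weak instruments are left as an open problem.

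This article obtains the limit theory from the assignment mechanism. We condition on all characteristics and errors, so their dependence plays no role. Theorem \ref{t:mixed} shows that the moment vector is asymptotically normal \emph{conditionally on its own robust variance estimator}, provided that no cluster of positions in $W_0$ retains positive leverage. Leverage can be computed from the data. Under complete randomization the leverage condition is necessary as well as sufficient, in parallel with Huber's (1973) criterion for least squares. Theorem \ref{t:gmm} deduces that $t$, Wald, and Anderson--Rubin statistics have their usual limits, the last at any instrument strength. Corollary \ref{c:rootn} gives root-$n$ normality of the estimator of Chan et al.\ (2026) without dependence assumptions.

Our randomization assumption is stronger than the moment restrictions in their Assumption 1, so the two sets of hypotheses are not nested. It formalizes the experiment by which they motivate those restrictions. Section \ref{s:examples} shows that some strengthening is unavoidable: under unconditional moment restrictions the estimator can be inconsistent, even with finite-range dependence.

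Among related papers, Canen and Chadha (2026) combine the test of Anderson and Rubin (1949) with a network HAC variance when the network is exogenous. Zeng (2026) studies GMM under random assignment within urns of any size, with independent errors and peer groups of bounded average size. Chen (2026) uses random groups to instrument endogenous links, and obtains normality for many groups of fixed size with sparse links across them. Hayes and Levin (2024) and Wang and Jadbabaie (2025) show that growing degrees can weaken identification. Borusyak and Hull (2023) supply the identification principle that we use. Randomization inference with instruments goes back to Imbens and Rosenbaum (2005), and Tuvaandorj (2024) proves a central limit theorem for it under general stratification, for singly indexed permutation statistics.

Our moments are \emph{doubly} indexed permutation statistics. Normal approximations for these are given by Barbour and Eagleson (1986), Zhao, Bai, Chao, and Liang (1997), and Liu, Shao, and Xu (2026), among others. Barbour and Eagleson also show that the limit can be a quadratic form in normal variables. To our knowledge, the new points here are that robust studentization gives a pivotal limit even in such cases, for any pattern of strata and of links across them, and that leverage characterizes when mixed normality holds. The proof combines a comparison with independent sampling in the spirit of H\'ajek (1961), Stein's (1972) method, and the characterization of mixed normal limits by integration by parts that Nourdin and Nualart (2010) use on Wiener space.

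Section \ref{s:prelim} sets out notation, and Section \ref{s:model} treats the model and identification. Section \ref{s:est} contains the main results. Section \ref{s:examples} works through four examples, and Section \ref{s:concl} concludes. All proofs are in the appendices.

\section{Preliminaries}\label{s:prelim}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\op}$ for the operator norm, and $\|\xi\|_r=(\E\|\xi\|^r)^{1/r}$. The agents $1,\dots,n$ are partitioned into \emph{strata}. Stratum $s$ has $n_s\ge3$ members, and $\langle f\rangle_s=n_s^{-1}\sum_{i\in s}f_i$. Let $\Sym$ be the group of permutations that map every stratum to itself. Complete randomization is the case of one stratum.

A \emph{template} is any real $n\times n$ matrix $T=[t_{ij}]$, and we call its indices \emph{seats}. An assignment $\pi\in\Sym$ puts agent $\pi(i)$ in seat $i$ and produces the instrumental network $w_{0;\pi(i),\pi(j)}=t_{ij}$. Links may cross strata. The excluded instruments are the $q=pK$ columns of $Z=[W_0X,\dots,W_0^pX]$, with $p$ and $K$ fixed.

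Let $J_s$ be the matrix that demeans a vector within $s$ and sets it to zero elsewhere, and let $J=\sum_sJ_s$. Define
\begin{equation}\label{e:RB}
R^{(k)}=JT^kJ-\sum_s\frac{\tr(J_sT^k)}{n_s-1}J_s,\qquad
B=[JT(I-J)X,\dots,JT^p(I-J)X].
\end{equation}
The trace term extends the correction for group assignment in Jochmans (2023). Let $b_i^\top$ be row $i$ of $B$, and put
\[
R_{ij}=[R^{(1)}_{ij},\dots,R^{(p)}_{ij}]^\top\otimes I_K,\qquad
H_i=b_ib_i^\top+\sum_jR_{ij}R_{ij}^\top,\qquad H=\sum_iH_i .
\]
The matrix $H$ measures the variation that the assignment creates in the instruments. We assume that it is nonsingular. A null vector of $H$ marks a combination of instruments that is redundant under every assignment, and the proofs are unchanged if redundant columns are deleted.

\begin{definition}[Leverage]
The leverage of seat $i$ is $\ell_i=\tr(H^{-1}H_i)$. The spectral concentration $\sigma_n$ is the operator norm of the $nq\times nK$ block matrix $[H^{-1/2}R_{ij}]$.
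\end{definition}

We have $\sum_i\ell_i=q$ and $\sigma_n^2\le q$. Using $W_0$ in place of $T$ only reorders the $H_i$ and leaves $\sigma_n$ unchanged, so these quantities are observable. Small leverage does not require sparsity. If the symmetries of $T$ in $\Sym$ carry seat $i$ to $k$ different seats, then $\ell_i\le q/k$ at any density.

For variance estimation, each stratum is either \emph{pooled} into one cluster or \emph{split} into singleton clusters. Let $\underline n$ be the size of the smallest split stratum, or $\infty$ if there is none. Writing $g$ for a cluster, set
\[
\rho_n=\max_g\sum_{i\in g}\ell_i .
\]
We will need $\underline n\to\infty$ and $\rho_n\to0$. Whenever $\max_i\ell_i\to0$, both are achieved by pooling exactly the strata with $n_s\le(\max_i\ell_i)^{-1/2}$. These two requirements therefore place no restriction on the number or the sizes of the strata.

\section{Peer Effects Model and Identification}\label{s:model}

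Let $c_i$ be an observed vector of controls of fixed dimension whose first entries are $\widetilde x_i$.

\begin{assumption}[Randomization]\label{a:rand}
The strata, the clusters, $T$, the controls, and $\varepsilon$ are measurable with respect to a $\sigma$-field $\F$. Given $\F$, the assignment $\pi$ is uniform on $\Sym$.
\end{assumption}

The assumption holds whenever the law of $W_0$, given the predetermined variables, is invariant under $\Sym$. To see this, draw an independent uniform $\pi$ and define $t_{ij}=w_{0;\pi(i),\pi(j)}$. It thus covers random seats, random groups, Erd\H{o}s--R\'enyi graphs, and block models whose blocks are the strata, with no need to know the link probabilities. It allows common shocks to a stratum and correlation between $X$ and $\varepsilon$. It does require that the assignment leave each agent's error unchanged, which excludes shocks attached to seats.

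\begin{assumption}[Linear Model]\label{a:lin}
The observed $(y,W,X)$ satisfy \eqref{lmm}.
\end{assumption}

The network $W$ may depend on $W_0$, $\varepsilon$, and $y$ in any way. Let $D=[Wy,WX]$ and $\vartheta_0=(\beta_0,\delta_0^\top)^\top$. Let $M$ be the matrix that forms residuals from a regression on $c_i$ run separately in each stratum, and define
\[
e=M\varepsilon,\qquad Q=Z^\top MD,\qquad G=Z^\top MZ,\qquad S(\vartheta)=Z^\top M(y-D\vartheta).
\]

\begin{theorem}[Identification]\label{t:id}
Let Assumptions \ref{a:rand} and \ref{a:lin} hold. Then $\E[S(\vartheta_0)\mid\F]=0$. If $\E[Q\mid\F]$ exists and has full column rank, $\vartheta_0$ is the only root of $\E[S(\vartheta)\mid\F]$.
\end{theorem}

This is an instance of the principle of Borusyak and Hull (2023), since the controls span the expected instrument. The slopes are specific to each stratum in order to remove the mechanical correlation between an agent and her assigned peers noted by Guryan, Kroft, and Notowidigdo (2009).

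\section{Estimation}\label{s:est}

Let $\tilde z_i^\top$, $\tilde d_i^\top$, and $\tilde y_i$ be the rows of $MZ$, $MD$, and $My$, and put
\[
m_g(\vartheta)=\sum_{i\in g}\tilde z_i(\tilde y_i-\tilde d_i^\top\vartheta),\qquad
V(\vartheta)=\sum_gm_g(\vartheta)m_g(\vartheta)^\top .
\]
For a weight matrix $A$, the GMM estimator and its variance estimator are
\begin{equation}\label{e:gmm}
\widehat\vartheta=LZ^\top My,\qquad \widehat\Sigma=L\widehat VL^\top,\qquad L=(Q^\top AQ)^{-1}Q^\top A .
\end{equation}
The first step uses $A=G^{-1}$, and $\widehat V$ is $V(\cdot)$ evaluated at the first-step estimate. The second step uses $A=\widehat V^{-1}$. With one split stratum and $c_i=\widetilde x_i$, the first step is that of Chan et al.\ (2026), and $\widehat\Sigma$ is White's (1980) formula. No kernel or bandwidth is involved.

\begin{assumption}[Existence of Moments]\label{a:mom}
For some $\nu\in(0,1]$,
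\[
\max_s\big\langle\{(1+|e|)\|c\|\}^{2+2\nu}\big\rangle_s=O_p(1),\qquad
\max_{s\ \mathrm{split}}\|\langle cc^\top\rangle_s^{-1}\|=O_p(1),\qquad 1/\underline n\pto0 .
\]
\end{assumption}

These are conditions on empirical marginal moments, and they do not restrict dependence. The next condition involves $\tau_s=\langle exx^\top\rangle_s$.

\begin{assumption}[Skewness]\label{a:skew}
$\zeta_n\equiv\sigma_n\,\max_s\|\tau_s\|\,\big(\sum_i\|H^{-1/2}R_{ii}\|^2\big)^{1/2}\pto0$.
\end{assumption}

All three factors are bounded in probability, so it suffices that one of them vanish. If the controls span the squares and cross products of $x_i$, then $\tau_s=0$ and the assumption holds \emph{for every network}. With linear controls it holds if $\sigma_n\pto0$, or if the symmetries of $T$ in $\Sym$ are transitive on each stratum, in which case $R_{ii}=0$.

Normalize by setting $\bar S=H^{-1/2}S(\vartheta_0)$, $\bar G=H^{-1/2}GH^{-1/2}$, and $\bar V=H^{-1/2}V(\vartheta_0)H^{-1/2}$. Let $N\sim\mathcal N(0,I_q)$ be independent of everything else, and define
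\[
d_n=\sup_f\Big|\E\big[f(\bar S,\bar G,\bar V)-f(\bar V^{1/2}N,\bar G,\bar V)\mid\F\big]\Big|,
\]
where $f$ ranges over the $1$-Lipschitz functions bounded by one.

\begin{theorem}[Mixed Normality]\label{t:mixed}
Let Assumptions \ref{a:rand} and \ref{a:lin} hold.
\begin{enumerate}
\item[(a)] If Assumptions \ref{a:mom} and \ref{a:skew} hold and $\rho_n\pto0$, then $d_n\pto0$.
\item[(b)] If in addition the cluster sizes are bounded and $\sigma_n\pto0$, then $\bar V-\var(\bar S\mid\F)\pto0$ and $\bar G-\E[\bar G\mid\F]\pto0$. If moreover all strata are split, then $\bar G^{-1}=O_p(1)$, and $\bar V^{-1}=O_p(1)$ provided that $\max_s\|\langle e^2\widetilde x\widetilde x^\top\rangle_s^{-1}\|=O_p(1)$.
\item[(c)] Conversely, take one split stratum, any nonrandom templates, and nonrandom controls with $\langle\|c\|^{2+2\nu}\rangle$ and $\langle cc^\top\rangle^{-1}$ bounded. Let the errors be independent random signs. Then Assumptions \ref{a:mom} and \ref{a:skew} hold, and $d_n\pto0$ only if $\rho_n\to0$.
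\end{enumerate}
\end{theorem}

Under complete randomization, mixed normality therefore holds for all admissible errors if and only if the largest leverage vanishes. In part (a), $\bar V$ may remain random in the limit, and $\bar S$ need not be asymptotically normal. Studentization requires that the instruments not be collinear in the limit.

\begin{assumption}[No Multicollinearity]\label{a:col}
$\bar G^{-1}=O_p(1)$ and $\bar V^{-1}=O_p(1)$.
\end{assumption}

Nothing so far restricts $W$. It enters only through the following conditions, where $Q_g=\sum_{i\in g}\tilde z_i\tilde d_i^\top$ and $\Upsilon=Q^\top H^{-1}Q$.

\begin{assumption}[Relevance]\label{a:rel}
(i) $\Upsilon$ is nonsingular with probability tending to one, and $\sum_g\|H^{-1/2}Q_g\Upsilon^{-1/2}\|^2\pto0$. (ii) For some $\F$-measurable matrices $\Pi$ of full column rank, $H^{-1/2}(Q-G\Pi)(\Pi^\top H\Pi)^{-1/2}\pto0$.
\end{assumption}

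The sum in (i) is observable and plays the part of the reciprocal of a robust first-stage $F$ statistic. Condition (ii) says that the first-stage coefficients settle down. When $H$ is of exact order $n$, it holds if $Q/n$ and $G/n$ have nonrandom limits of full rank. Appendix \ref{app:rel} gives primitive conditions. Define
\[
\AR(\vartheta)=S(\vartheta)^\top V(\vartheta)^{-1}S(\vartheta),\qquad
\mathcal W=(\widehat\vartheta-\vartheta_0)^\top\widehat\Sigma^{-1}(\widehat\vartheta-\vartheta_0).
\]

\begin{theorem}[Inference]\label{t:gmm}
Let Assumptions \ref{a:rand}--\ref{a:col} hold, let $\rho_n\pto0$, and let $\widehat\vartheta$ be the first-step or the second-step estimator.
\begin{enumerate}
\item[(a)] $\AR(\vartheta_0)\dto\chi^2_q$.
\item[(b)] Under Assumption \ref{a:rel}(i), $\Upsilon^{1/2}(\widehat\vartheta-\vartheta_0)=O_p(1)$ and $\mathcal W\le\AR(\vartheta_0)+o_p(1)$, with equality when $q=K+1$.
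\item[(c)] Under Assumption \ref{a:rel}(i) and (ii), $\mathcal W\dto\chi^2_{K+1}$, and for all nonrandom $a_n\neq0$,
\[
\frac{a_n^\top(\widehat\vartheta-\vartheta_0)}{(a_n^\top\widehat\Sigma a_n)^{1/2}}\dto\mathcal N(0,1).
\]
\end{enumerate}
\end{theorem}

\subsection{Precision and Sparsity}

The rate of convergence is governed by $\Upsilon$, and it can differ across coefficients. We now specialize to the root-$n$ case. Let $Z_+=[Z,\widetilde X]$ and $D_+=[D,\widetilde X]$. The estimator of Chan et al.\ (2026) is
\[
\widehat\theta_{\mathrm{GMM}}=(D_+^\top Z_+A_nZ_+^\top D_+)^{-1}D_+^\top Z_+A_nZ_+^\top y .
\]
Put $\gamma_n=\gamma_0+(\widetilde X^\top\widetilde X)^{-1}\widetilde X^\top\varepsilon$ and $\theta_n=(\vartheta_0^\top,\gamma_n^\top)^\top$.

\begin{corollary}\label{c:rootn}
Let Assumptions \ref{a:rand}--\ref{a:mom} hold with one split stratum and $c_i=\widetilde x_i$. Suppose that $W_0$ has bounded absolute row sums, $nH^{-1}=O_p(1)$, and $\max_{k\le p}\|W_0^k\|_{\op}=o_p(\sqrt n)$. Suppose that $Z_+^\top D_+/n$, $A_n$, and $\var(Z^\top e\mid\F)/n$ converge in probability to nonrandom $Q_+$, $A_+$, and $\Omega$, with $Q_+$ of full column rank and $A_+$ positive definite. Then $V(\vartheta_0)/n\pto\Omega$ and
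\[
\sqrt n(\widehat\theta_{\mathrm{GMM}}-\theta_n)\dto\mathcal N\big(0,\,L_+\operatorname{diag}(\Omega,0)L_+^\top\big),\qquad L_+=(Q_+^\top A_+Q_+)^{-1}Q_+^\top A_+ .
\]
\end{corollary}

The peer and contextual effects are centered at their true values. The direct effects must be centered at $\gamma_n$ under arbitrary dependence, because a common shock cannot be told apart from the intercept. Since the approximation holds conditionally on $\F$, any limit law for $\sqrt n(\gamma_n-\gamma_0)$ enters as an independent summand when one centers at $\gamma_0$. The only requirement on $W$ is the limit $Q_+$, which Chan et al.\ (2026) derive from their dependence conditions.

\subsection{Weak Instruments}

The statistic $\AR(\vartheta_0)$ does not involve $W$ or the parameters. The coverage of $\{\vartheta:\AR(\vartheta)\le\chi^2_{q,1-\alpha}\}$ therefore converges to $1-\alpha$ uniformly over all formation processes and parameter values. This includes the cases in which $W$ is unrelated to $W_0$ or the peer and contextual effects cancel.

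If Assumption \ref{a:col} is in doubt, the statistic can be calibrated as in Imbens and Rosenbaum (2005). Relabel $W_0$ by each element of $\Sym$, hold the controls and $M(y-D\vartheta)$ fixed, and recompute $\AR(\vartheta)$ with a generalized inverse. At $\vartheta_0$ these values are the exact conditional distribution of the statistic, under Assumptions \ref{a:rand} and \ref{a:lin} alone.

\section{Analytical Examples}\label{s:examples}

In all four designs $K=1$, there is one split stratum, and $c_i=\widetilde x_i$. The first three take $p=2$, $\beta_0=0$, $\gamma_0=0$, and independent random signs $x_i$. Designs 1 and 2 take $\delta_0=1$ and errors that are further independent random signs.

\subsubsection*{Design 1: A Dense Network}

Arrange five blocks of $n/5$ seats in a ring, link each seat with unit weight to all seats in the two adjacent blocks, and let $W=W_0$. The network has diameter two. By symmetry, $\ell_i=2/n$ and $R_{ii}=0$. On vectors with mean zero, $T=\lambda_1P_1+\lambda_2P_2$, where $\lambda_k=(2n/5)\cos(2\pi k/5)$ and the $P_k$ are mutually orthogonal projections of rank two with entries $O(1/n)$.

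After a change of basis, the instruments in seat order are $P_1x$ and $P_2x$, and $H\to2I$. By the central limit theorem, moment $k$ converges to $N_{k1}N_{k3}+N_{k2}N_{k4}$ for independent standard normals $N_{kl}$. This is a Laplace law. Jointly, $G$ and $V(\vartheta_0)$ converge to the random diagonal matrix with entries $N_{k1}^2+N_{k2}^2$, so Assumption \ref{a:col} holds.

The regressors are $D=[T^2x,Tx]+[T\varepsilon,0]$. Choose $\Pi$ so that $Z\Pi$ is the first term. Since $\|MT\varepsilon\|=O_p(n)$ and $[(\Pi^\top H\Pi)^{-1}]_{11}=O(n^{-4})$, Assumption \ref{a:rel}(ii) holds. Part (i) then follows from $\max_i\|H^{-1/2}\tilde z_i\|^2=O_p(1/n)$. The two quantities $\lambda_k^2\widehat\beta+\lambda_k(\widehat\delta-1)$ converge to independent copies of $t_2/\sqrt2$, where $t_2$ is Student's law with two degrees of freedom. Hence $\widehat\beta$ converges at rate $n^2$ and $\widehat\delta$ at rate $n$, both to limits with infinite variance. By Theorem \ref{t:gmm}, their $t$ statistics are nevertheless asymptotically standard normal.

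\subsubsection*{Design 2: Links Selected on the Errors}

Seat the agents at $n/4$ square tables, with weight $1/2$ on each of the two neighbors. A table keeps its links in $W$ if both pairs of facing agents have opposite errors, which has probability $1/4$. Otherwise its members are isolated. The tables are independent and identically distributed. With rows $(W_0x,W_0^2x,1,x)$ and columns $(Wy,Wx,1,x)$,
\[
Q_+=\begin{bmatrix}0&1/8&0&0\\ 1/8&0&0&1/2\\ 0&0&1&0\\ 1/8&0&0&1\end{bmatrix}.
\]
Thus $\sqrt n(\widehat\delta-1)=8n^{-1/2}\sum_i(W_0x)_i\varepsilon_i+o_p(1)$, which has asymptotic variance $32$. White's formula estimates this value consistently.

Now consider the network HAC estimator of Chan et al.\ (2026), with their Parzen kernel and diverging bandwidth. In the limit it clusters on the components of $W$. At a table that keeps its links, facing agents have the same $(W_0x)_i$ and opposite errors, so $\sum_i(W_0x)_i\varepsilon_i=0$ there. The HAC variance therefore converges to $24$, and a nominal 95\% interval has limiting coverage of about 91\%.

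\subsubsection*{Design 3: Exogeneity without Randomization}

Let $W_0$ be a fixed cycle with weights $1/2$, observed in full, and let $\delta_0=2$. Put $\varepsilon=\xi W_0x+\eta$, where $\xi$ and the $\eta_i$ are further independent signs. Let $W=W_0$ if $\xi=1$, and add one link if $\xi=-1$. Then $\E[\varepsilon\mid X,W_0]=0$, and $\E[Z_+^\top D_+]/n$ has a nonsingular limit. Given $W$, all variables and degrees are bounded, and sets of agents at distance three or more are independent. Assumptions 1--8 of Chan et al.\ (2026) therefore hold as written.

However, $y=(2+\xi)Wx+\eta$ at all but at most two nodes, so $\widehat\delta\pto\delta_0+\xi$. Their theorem must thus be read with the moment conditions imposed conditionally on the endogenous network, as in their appendix. Assumption \ref{a:rand} avoids that conditioning.

\subsubsection*{Design 4: Skewness}

Assumption \ref{a:skew} cannot be deleted from Theorem \ref{t:mixed}(a). Let $p=1$, and take $a,h\in\{-1,1\}^n$ orthogonal to each other and to the constant. Set $t_{ii}=0$ and $t_{ij}=4+a_i+a_j+h_ia_j/\sqrt n$ otherwise. Then $\ell_i\le4/n$ by symmetry. Let $x$ take the values $-1,0,1$ in proportions $1/4,1/2,1/4$, and let $\varepsilon_i=2x_i^2-1$.

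In seat order, $\tilde z_i=h_in^{-1/2}a^\top x-2a_ix_i+O_p(n^{-1/2})$ and $e_ix_i=x_i$. Hence $(S(\vartheta_0)/\sqrt n,V(\vartheta_0)/n)$ converges to $(N_1(N_2-2),\,2+N_1^2)$, with independent $N_1\sim\mathcal N(0,1/2)$ and $N_2\sim\mathcal N(0,1)$. The conditional second moment of the first coordinate given the second is $5N_1^2$, which differs from $2+N_1^2$.

\section{Conclusion}\label{s:concl}

A randomized network provides a distribution theory as well as instruments. Once the assignment is treated as the source of uncertainty, inference on peer and contextual effects needs no model of dependence and no sparsity. The relevant feature of the design is its leverage, which an experimenter can compute before assigning anyone. The appropriate standard errors do not use distances in the endogenous network. We have kept the number of instruments fixed, and we have proved necessity of the leverage condition only under complete randomization. Relaxing either restriction remains open.

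\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, T. W., and H. Rubin. 1949. ``Estimation of the Parameters of a Single Equation in a Complete System of Stochastic Equations.'' \emph{Annals of Mathematical Statistics} 20:46--63.
\item Barbour, A. D., and G. K. Eagleson. 1986. ``Random Association of Symmetric Arrays.'' \emph{Stochastic Analysis and Applications} 4:239--281.
\item Borusyak, K., and P. Hull. 2023. ``Nonrandom Exposure to Exogenous Shocks.'' \emph{Econometrica} 91:2155--2185.
\item Bramoull\'e, Y., H. Djebbari, and B. Fortin. 2009. ``Identification of Peer Effects through Social Networks.'' \emph{Journal of Econometrics} 150:41--55.
\item Canen, N., and S. Chadha. 2026. ``Empirical Challenges with Peers-of-Peers Instruments in the Linear-In-Means Model.'' arXiv:2602.24215.
\item Chan, T. J., J. Estrada, K. Huynh, D. Jacho-Ch\'avez, C. T. Lam, and L. S\'anchez-Arag\'on. 2026. ``Estimating Social Effects with Randomized and Observational Network Data.'' arXiv:2608.01405.
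\item Chen, L. 2026. ``Identification and Estimation of Endogenous Link Effects under Partition Design.'' arXiv:2612.46276.
\item Diaconis, P., and M. Shahshahani. 1981. ``Generating a Random Permutation with Random Transpositions.'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 57:159--179.
\item Efron, B., and C. Stein. 1981. ``The Jackknife Estimate of Variance.'' \emph{Annals of Statistics} 9:586--596.
\item Guryan, J., K. Kroft, and M. J. Notowidigdo. 2009. ``Peer Effects in the Workplace: Evidence from Random Groupings in Professional Golf Tournaments.'' \emph{American Economic Journal: Applied Economics} 1(4):34--68.
\item H\'ajek, J. 1961. ``Some Extensions of the Wald--Wolfowitz--Noether Theorem.'' \emph{Annals of Mathematical Statistics} 32:506--523.
\item Hayes, A., and K. Levin. 2024. ``Minimax Rates for the Linear-in-Means Model Reveal an Identifiability-Estimability Gap.'' arXiv:2410.10772.
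\item Huber, P. J. 1973. ``Robust Regression: Asymptotics, Conjectures and Monte Carlo.'' \emph{Annals of Statistics} 1:799--821.
\item Imbens, G. W., and P. R. Rosenbaum. 2005. ``Robust, Accurate Confidence Intervals with a Weak Instrument: Quarter of Birth and Education.'' \emph{Journal of the Royal Statistical Society A} 168:109--126.
\item Jochmans, K. 2023. ``Testing Random Assignment to Peer Groups.'' \emph{Journal of Applied Econometrics} 38:321--333.
\item Kojevnikov, D., V. Marmer, and K. Song. 2021. ``Limit Theorems for Network Dependent Random Variables.'' \emph{Journal of Econometrics} 222:882--908.
\item Liu, S., Q. Shao, and J. Xu. 2026. ``Cram\'er-Type Moderate Deviation for Double Index Permutation Statistics.'' arXiv:2603.25459.
\item Manski, C. F. 1993. ``Identification of Endogenous Social Effects: The Reflection Problem.'' \emph{Review of Economic Studies} 60:531--542.
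\item Nourdin, I., and D. Nualart. 2010. ``Central Limit Theorems for Multiple Skorokhod Integrals.'' \emph{Journal of Theoretical Probability} 23:39--64.
\item Stein, C. 1972. ``A Bound for the Error in the Normal Approximation to the Distribution of a Sum of Dependent Random Variables.'' \emph{Proceedings of the Sixth Berkeley Symposium} 2:583--602.
\item Tuvaandorj, P. 2024. ``A Combinatorial Central Limit Theorem for Stratified Randomization.'' arXiv:2402.14764.
\item Wang, W. W., and A. Jadbabaie. 2025. ``Weak Identification in Peer Effects Estimation.'' arXiv:2508.04897.
\item White, H. 1980. ``A Heteroskedasticity-Consistent Covariance Matrix Estimator and a Direct Test for Heteroskedasticity.'' \emph{Econometrica} 48:817--838.
\item Zeng, Y. 2026. ``Estimation and Inference for Peer Effects under Conditional Random Assignment.'' arXiv:2608.16468.
\item Zhao, L., Z. Bai, C.-C. Chao, and W.-Q. Liang. 1997. ``Error Bound in a Central Limit Theorem of Double-Indexed Permutation Statistics.'' \emph{Annals of Statistics} 25:2210--2227.
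\end{list}}

\appendix

\section{Primitive Conditions for Relevance}\label{app:rel}

Suppose that $\F$ contains all shocks to link formation, so that $W$ is a function of $\pi$ given $\F$. Let $\Delta_{ij}$ be the sum of the absolute changes in the entries of $W$ when agents $i$ and $j$ exchange seats. The next result allows a typical exchange to alter $o(\sqrt n)$ links anywhere in the network.

\begin{proposition}
Let Assumptions \ref{a:rand} and \ref{a:lin} hold with fixed parameters, one split stratum, and $c_i=\widetilde x_i$. Suppose that a constant bounds $|\varepsilon_i|$, $\|x_i\|$, $\|\langle\widetilde x\widetilde x^\top\rangle^{-1}\|$, $n\|H^{-1}\|$, and the absolute row and column sums of $W_0$, $W$, and $(I-\beta_0W)^{-1}$. If $n^{-3}\sum_{i<j}\E[\Delta_{ij}^2\mid\F]\pto0$ and the smallest singular value of $\E[Q\mid\F]/n$ is bounded away from zero, then $\rho_n\to0$ and Assumptions \ref{a:mom}, \ref{a:skew}, and \ref{a:rel} hold.
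\end{proposition}

\begin{proof}
The entries of $I-M$ are $O(1/n)$, so $e$, $y$, $MZ$, and $MD$ have bounded entries. This gives Assumption \ref{a:mom}. As in the proof of Corollary \ref{c:rootn} below, $H$ is of exact order $n$, $\rho_n\to0$, and $\sigma_n\to0$, so Assumption \ref{a:skew} holds.

Mark values after an exchange by a prime. Since $y'-y=(I-\beta_0W')^{-1}(W'-W)(\beta_0y+X\delta_0)$, the absolute changes in the entries of $D$ sum to $O(\Delta_{ij})$. Those of $Z$ sum to $O(1)$, because only two rows and two columns of $W_0$ change. Hence $\|Q'-Q\|\le C(1+\Delta_{ij})$. The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) states that $\var f\le(2n)^{-1}\sum_{i<j}\E(f'-f)^2$ for every function $f$ of a uniform permutation. Therefore $Q-\E[Q\mid\F]=o_p(n)$.

It follows that $\Upsilon^{-1}=O_p(1/n)$, and the sum in Assumption \ref{a:rel}(i) is $O_p(1/n)$. By Theorem \ref{t:mixed}(b), $G-\E[G\mid\F]=o_p(n)$ and $G$ is of exact order $n$. Part (ii) then holds with $\Pi=\E[G\mid\F]^{-1}\E[Q\mid\F]$.
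\end{proof}

\section{Proofs of Main Results}

\begin{proof}[Proof of Theorem \ref{t:id}]
The matrix $\E[W_0^k\mid\F]$ is invariant under $\Sym$. Its $(i,j)$ entry thus depends only on the strata of $i$ and $j$ and on whether $i=j$. Within each stratum, every column of $\E[Z\mid\F]$ is therefore a constant plus a multiple of a column of $X$, and so is orthogonal to $e$. Both claims follow from $S(\vartheta)=Z^\top e+Q(\vartheta_0-\vartheta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:mixed}]
For (a) it suffices to treat nonrandom sequences of realizations of $\F$ along which the maxima in Assumption \ref{a:mom} are bounded and $\rho_n,\zeta_n,1/\underline n\to0$. Indeed, convergence along all such sequences implies that, for any fixed bound on the maxima, $d_n$ is uniformly small once $\rho_n+\zeta_n+1/\underline n$ is small. The statement in probability follows. The same reduction applies to (b). We use the notation of Appendix \ref{app:aux}.

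(a) By Lemmas \ref{l:couple} and \ref{l:stein}, the sequence $(\bar S,\bar G,\bar V)$ is tight and has the same subsequential limits as $(S^*,G^*,V^*)$. Any such limit $(S_\infty,G_\infty,V_\infty)$ satisfies $\E\|S_\infty\|<\infty$ and
\[
\E[S_\infty F(S_\infty,G_\infty,V_\infty)]=\E[V_\infty\nabla_SF(S_\infty,G_\infty,V_\infty)]
\]
for all smooth $F$ with compact support. A smooth cutoff in $S$ and dominated convergence extend the identity to $F=\exp(\mathrm it^\top S)f(G,V)$, with $f$ smooth and compactly supported. The conditional characteristic function $\phi(t)=\E[\exp(\mathrm it^\top S_\infty)\mid G_\infty,V_\infty]$ therefore satisfies $\nabla\phi(t)=-V_\infty t\,\phi(t)$ almost surely, first for all rational $t$ and then for all $t$ by continuity. Hence $\phi(t)=\exp(-t^\top V_\infty t/2)$. Along the subsequence, $(\bar S,\bar G,\bar V)$ and $(\bar V^{1/2}N,\bar G,\bar V)$ thus have the same limit. This proves $d_n\to0$.

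(b) By Lemma \ref{l:conc}, each limit $(G_\infty,V_\infty)$ is constant. By Lemma \ref{l:mom} and \eqref{e:rep}, $\bar S$ is bounded in $L^r$ and $\tr\bar G\le\sum_i\|v_i\|^2$ is bounded in $L^{r/2}$. Along the subsequence we then have $\var(\bar S)\to V_\infty$ and $\E\bar G\to G_\infty$, which gives the first claim. Likewise $\E G^*\to G_\infty$ and $\E V^*\to V_\infty$, by the moment bounds in Lemma \ref{l:stein}.

If all strata are split, write $v_i^*=v_i^0+R_{ii}u_i^*$, where $v_i^0$ is independent of $(e_i^*,u_i^*)$. The map $\widetilde x_i\mapsto(1,u_i)$ and its inverse are bounded. The eigenvalue conditions therefore give constants $\kappa,\kappa'>0$ such that, for all $t$,
\[
t^\top\E[V^*]t\ge\kappa\sum_i\big\{\E(t^\top v_i^0)^2+\|R_{ii}^\top t\|^2\big\}\ge\kappa'\sum_i\Big\{(t^\top b_i)^2+\sum_j\|R_{ij}^\top t\|^2\Big\}=\kappa'\|t\|^2 .
\]
The same computation with $1$ in place of $e_i^*$ bounds $\E G^*$ from below.

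(c) The regression coefficient of $\varepsilon$ on $c$ is $O_p(n^{-1/2})$, and $\max_i\|c_i\|=o(\sqrt n)$. Hence $\max_i|e_i-\varepsilon_i|\pto0$, which gives Assumption \ref{a:mom} and $\bar V-\bar G\pto0$. Assumption \ref{a:skew} follows because $\E\|\langle\varepsilon xx^\top\rangle\|^2\le n^{-1}\max_i\|x_i\|^2\langle\|x\|^2\rangle\to0$.

Normalize $H=I$. Given $\pi$, the vector $\bar S=\sum_i\tilde z_i\varepsilon_i$ is a sum with independent signs, so
\begin{equation}\label{e:four}
\E[\|\bar S\|^4\mid\pi]=(\tr\bar G)^2+2\tr(\bar G^2)-2\sum_i\|\tilde z_i\|^4 ,
\end{equation}
and $\E[\|\bar S\|^8\mid\pi]\le C(\tr\bar G)^4$ by Khintchine's inequality. Suppose that $d_n\pto0$. Every subsequential limit of $(\bar S,\bar G)$ is then of the form $(G_\infty^{1/2}N,G_\infty)$, whose conditional fourth moment is $(\tr G_\infty)^2+2\tr(G_\infty^2)$. Multiply \eqref{e:four} by $\chi(\tr\bar G)$, where $\chi\ge0$ is continuous with compact support, and take expectations. Uniform integrability gives $\E[\chi(\tr\bar G)\sum_i\|\tilde z_i\|^4]\to0$. Since $\tr\bar G$ is tight, $\max_i\|\tilde z_i\|\pto0$.

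The $\tilde z_i$ do not depend on the errors, so Lemma \ref{l:couple} with $e=0$ yields $\max_i\|v_i^*\|\pto0$. The $v_i^*$ are bounded in $L^r$, and thus $\max_i\E\|v_i^*\|^2\to0$. Finally $\E\|v_i^*\|^2\ge\kappa\ell_i$ for some $\kappa>0$, because the covariance matrix of $x$ is bounded away from singularity. Hence $\rho_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gmm}]
(a) We have $\AR(\vartheta_0)=\bar S^\top\bar V^{-1}\bar S$. By Theorem \ref{t:mixed}(a), every subsequential limit of $(\bar S,\bar V)$ has the form $(V_\infty^{1/2}N,V_\infty)$, and $V_\infty$ is almost surely nonsingular by Assumption \ref{a:col}.

(b) Let $\bar A=H^{1/2}AH^{1/2}$ and $\check V=H^{-1/2}\widehat VH^{-1/2}$. For a positive definite $\Xi$, put $\bar Q=H^{-1/2}Q\Xi^{-1}$ and $\bar L=(\bar Q^\top\bar A\bar Q)^{-1}\bar Q^\top\bar A$. Then
\begin{equation}\label{e:lin}
\Xi(\widehat\vartheta-\vartheta_0)=\bar L\bar S,\qquad\Xi\widehat\Sigma\Xi=\bar L\check V\bar L^\top .
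\end{equation}
Take $\Xi=\Upsilon^{1/2}$, so that $\bar Q$ has orthonormal columns. In the first step $\bar A=\bar G^{-1}$, and both $\bar A$ and its inverse are $O_p(1)$. Hence $\bar L\bar S=O_p(1)$. Since $m_g(\widehat\vartheta)-m_g(\vartheta_0)=-Q_g(\widehat\vartheta-\vartheta_0)$, Assumption \ref{a:rel}(i) gives
\[
\sum_g\|H^{-1/2}\{m_g(\widehat\vartheta)-m_g(\vartheta_0)\}\|^2\pto0 .
\]
By the Cauchy--Schwarz inequality, $\check V-\bar V\pto0$. In the second step $\bar A=\bar V^{-1}+o_p(1)$, and again $\bar L\bar S=O_p(1)$. By \eqref{e:lin}, $\mathcal W$ is the squared length of an orthogonal projection of $\check V^{-1/2}\bar S$ onto a subspace of dimension $K+1$. This gives the comparison with $\AR(\vartheta_0)$.

(c) Now take $\Xi=(\Pi^\top H\Pi)^{1/2}$. The matrix $\bar\Pi=H^{1/2}\Pi\Xi^{-1}$ has orthonormal columns, and $\bar Q=\bar G\bar\Pi+o_p(1)$ by Assumption \ref{a:rel}(ii). Let $\bar a=\Xi^{-1}a_n/\|\Xi^{-1}a_n\|$. The pair $(\bar\Pi,\bar a)$ is $\F$-measurable and lies in a compact set. Because $d_n$ is defined conditionally on $\F$, every subsequential limit of $(\bar S,\bar G,\bar V,\bar\Pi,\bar a)$ has first coordinate $V_\infty^{1/2}N$, with $N$ independent of the other four coordinates. The limit of $\bar L$ is a function of those four and has full row rank. Conditioning on them in \eqref{e:lin} gives both limits.
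\end{proof}

\begin{proof}[Proof of Corollary \ref{c:rootn}]
The matrices $J$ and $T^k$ have bounded absolute row sums, and hence so does $R^{(k)}$. Together with $\langle x\rangle=O_p(1)$, this gives $\max_i\|H_i\|=O_p(1)$. Therefore $H=O_p(n)$ and $\rho_n=O_p(1/n)$. Also $\|R^{(k)}\|_{\op}\le2\|T^k\|_{\op}$, so $\sigma_n\pto0$ and Assumption \ref{a:skew} holds. Theorem \ref{t:mixed}(a) and (b) give $V(\vartheta_0)/n\pto\Omega$ and $n^{-1/2}Z^\top e\dto\mathcal N(0,\Omega)$. Since $y=D_+\theta_n+e$ and $\widetilde X^\top e=0$, Slutsky's theorem completes the proof.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

Throughout this appendix we fix a sequence of realizations of $\F$ along which the maxima in Assumption \ref{a:mom} are bounded and $\underline n\to\infty$. Constants $C$ depend only on that bound, $\nu$, the fixed dimensions, and the test function in use. Put $r=2+\nu$ and $r'=2+2\nu$. We multiply $\tilde z_i$, $b_i$, and $R_{ij}$ on the left by $H^{-1/2}$, so that $H=I$. Let
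\[
\rho_g=\sum_{i\in g}\ell_i,\qquad\kappa_g=\sum_j\sum_{k\in g}\|R_{jk}\|^2,\qquad\text{so that}\quad\sum_g(\rho_g+\kappa_g)\le2q .
\]

All variables are now indexed by seats. Thus $e_i$ and $c_i$ belong to the occupant of seat $i$, and $u_i$ is her $x$ minus its stratum mean. The normal equations give
\begin{equation}\label{e:orth}
\langle e\rangle_s=0,\qquad\langle u\rangle_s=0,\qquad\langle eu\rangle_s=0,\qquad\langle euu^\top\rangle_s=\tau_s .
\end{equation}
The variables $e_i$, $u_j$, and $e_iu_j$ are bounded in $L^{r'}$. For $i\ne j$ this uses $\E[f_ih_j]\le\frac32\E f_i\,\E h_j$, which holds for nonnegative attributes $f$ and $h$ of the occupants. In seat order the instruments are $T^k\{(I-J)X+u\}$. By \eqref{e:RB}, $\tilde z_i$ is therefore the residual, after regression on the controls, of
\begin{equation}\label{e:rep}
v_i=b_i+\sum_jR_{ij}u_j,\qquad\text{and so}\qquad\bar S=\sum_ib_ie_i+\sum_{i,j}R_{ij}e_iu_j .
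\end{equation}

Call a family $(a_i)$ \emph{centered} if it sums to zero over every stratum. Call $(a_{ij})$ centered if each of its rows, each of its columns, and its diagonal are centered. Both $(b_i)$ and $(R_{ij})$ are centered, and they remain so if all rows outside one stratum are set to zero.

\begin{lemma}[Moment Inequalities]\label{l:mom}
Let $(\xi_i)$ and $(\xi_{ij})$ be real random arrays whose laws are unchanged when an element of $\Sym$ is applied to all indices. Let $(a_i)$ and $(a_{ij})$ be nonrandom and centered, with entries in a Euclidean space of any dimension. For $(k,k')=(2,2)$ or $(r,r')$, and for every $l$,
\begin{gather*}
\Big\|\sum_ia_i\xi_i\Big\|_k\le C\|a\|\max_i\|\xi_i\|_{k'},\qquad
\Big\|\sum_{i,j}a_{ij}\xi_{ij}\Big\|_k\le C\|a\|\max_{i,j}\|\xi_{ij}\|_{k'},\\
\Big\|\sum_ja_j\xi_{lj}\Big\|_k\le C\|a\|\max_j\|\xi_{lj}\|_{k'} .
\end{gather*}
\end{lemma}

\begin{proof}
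We prove the second bound. The first has the same proof, and neither uses $n_s\ge3$. Start with scalar coefficients and $k=k'\in\{2,4\}$, and scale so that $\max\|\xi_{ij}\|_k=1$. The moment $\E\prod_{l\le k}\xi_{i_lj_l}$ is at most one in absolute value. It depends only on the strata of the $2k$ indices and on which of them coincide. By inclusion and exclusion it equals
\[
\sum_{\mathcal P}f_{\mathcal P}\,1\{\text{the indices are constant on the cells of }\mathcal P\},
\]
where $\mathcal P$ ranges over partitions of the $2k$ positions, $|f_{\mathcal P}|\le C$, and $f_{\mathcal P}$ depends only on the strata of the indices.

Fix $\mathcal P$ and sum $f_{\mathcal P}\prod_la_{i_lj_l}$ with one free index per cell. If some index occurs in only one of the $k$ factors, summing it over a stratum gives zero, by centering. Otherwise, sum out the indices one at a time using $\sum_i\prod_l|h_l(i)|\le\prod_l\|h_l\|$, which holds for two or more factors. This bounds the sum by $C\|a\|^k$.

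For $(r,r')$, scale so that $\|a\|=\max\|\xi_{ij}\|_{r'}=1$. Apply the case $k=2$ to $\xi_{ij}1\{|\xi_{ij}|>t\}$ and the case $k=4$ to $\xi_{ij}1\{|\xi_{ij}|\le t\}$. Markov's inequality gives $\Pr(|\sum a_{ij}\xi_{ij}|>2t)\le Ct^{-r'}$, which bounds the $r$th moment. For vector coefficients, apply the scalar bound to their inner products with an independent standard Gaussian vector and integrate.

For the third bound, let $s$ be the stratum of $l$. Let $a^0$ equal $a_l$ at $l$, $-a_l/(n_s-1)$ elsewhere in $s$, and zero outside $s$. The contribution of $a^0$ is controlled by the triangle inequality. The family $a-a^0$ is centered when $\{l\}$ is made a separate stratum, so the first bound applies to it.
\end{proof}

We next define a model with independent clusters. In pooled strata, $(e_i^*,u_i^*)=(e_i,u_i)$. In split strata, the pairs $(e_i^*,u_i^*)$ are independent draws with replacement from the stratum. Different strata are independent. For a family $(a_i)$, let $a_i^\circ$ denote $a_i$ itself in a split stratum, and its residual after regression on the controls in a pooled stratum. Put
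\begin{gather*}
v_i^*=b_i+\sum_jR_{ij}u_j^*,\qquad m_g^*=\sum_{i\in g}v_i^*e_i^*,\\
S^*=\sum_gm_g^*,\qquad G^*=\sum_iv_i^{*\circ}v_i^{*\circ\top},\qquad V^*=\sum_gm_g^*m_g^{*\top}.
\end{gather*}

\begin{lemma}[Coupling]\label{l:couple}
The two models can be coupled so that $\sum_i\|\tilde z_i-v_i^{*\circ}\|^2\pto0$ and $(\bar S,\bar G,\bar V)-(S^*,G^*,V^*)\pto0$.
\end{lemma}

\begin{proof}
In each split stratum, draw the starred pairs first. Then choose the seating uniformly among those that minimize $\sum_{i\in s}\min\{1,\|(e_i,u_i)-(e_i^*,u_i^*)\|\}$. The construction treats the seats of a stratum symmetrically. The joint law is therefore invariant under $\Sym$, and the seating is uniform.

Fix $\eta>0$. Take a ball that contains all but a fraction $\eta$ of the pairs $(e,u)$ in every stratum, and partition it into $L_\eta$ cells of diameter at most $\eta$. Matching agents to draws within cells leaves unmatched an expected fraction of at most $\eta+(L_\eta/n_s)^{1/2}$. The expected cost at each seat is thus at most $2\eta+(L_\eta/\underline n)^{1/2}$. The differences therefore tend to zero in probability, uniformly over seats. Both $e_iu_j$ and $e_i^*u_j^*$ are bounded in $L^{r'}$, as are their factors, so
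\[
\epsilon_n\equiv\max_{i,j}\big\{\|e_i-e_i^*\|_2+\|u_j-u_j^*\|_2+\|e_iu_j-e_i^*u_j^*\|_2\big\}\to0 .
\]
Applying Lemma \ref{l:mom} coordinatewise to these differences, with its third bound for singleton clusters, gives
\[
\|\bar S-S^*\|_2\le C\epsilon_n,\qquad\|v_i-v_i^*\|_2^2\le C\epsilon_n^2\ell_i,\qquad\Big\|\sum_{i\in g}v_ie_i-m_g^*\Big\|_2^2\le C\epsilon_n^2\rho_g .
\]

In a pooled stratum, $m_g(\vartheta_0)=\sum_{i\in g}v_ie_i$, and forming residuals is a contraction. In a split stratum, $\tilde z_i=v_i-\Gamma_sc_i$ with $\Gamma_s=\langle vc^\top\rangle_s\langle cc^\top\rangle_s^{-1}$. Since $\max_{i\in s}\|c_i\|^2\le Cn_s^{1/(1+\nu)}$, Lemma \ref{l:mom} applied to $c_i1\{i\in s\}$ and $u_jc_i^\top1\{i\in s\}$ yields
\[
\E\sum_{i\in s}(1+e_i^2)\|\Gamma_sc_i\|^2\le\frac{C}{n_s}\E\Big\|\sum_{i\in s}v_ic_i^\top\Big\|^2\le C\underline n^{-\nu/(1+\nu)}\sum_{i\in s}\ell_i .
\]
Summing over seats and clusters shows that $\sum_i\|\tilde z_i-v_i^{*\circ}\|^2$ and $\sum_g\|m_g(\vartheta_0)-m_g^*\|^2$ tend to zero in mean. Lemma \ref{l:mom} also gives $\E\tr G^*+\E\tr V^*\le C$. The claims about $\bar G$ and $\bar V$ now follow from the Cauchy--Schwarz inequality.
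\end{proof}

\begin{lemma}[Integration by Parts]\label{l:stein}
The vector $S^*$ is bounded in $L^r$, and $G^*$ and $V^*$ are bounded in $L^{r/2}$. For every smooth $F$ with compact support,
\[
\big\|\E[S^*F(S^*,G^*,V^*)-V^*\nabla_SF(S^*,G^*,V^*)]\big\|\le C(\rho_n^{\nu/2}+\zeta_n).
\]
\end{lemma}

\begin{proof}
We drop the stars.

\emph{Step 1: Linear forms.} For arbitrary nonrandom vectors $a_j$, and for $\xi_j$ equal to $e_j$ or to a coordinate of $u_j$,
\begin{equation}\label{e:linform}
\Big\|\sum_ja_j\xi_j\Big\|_r\le C\|a\| .
\end{equation}
Over the split strata the summands are independent with mean zero, and this is the Marcinkiewicz--Zygmund inequality. Over the pooled strata, \eqref{e:orth} lets us center the coefficients, and Lemma \ref{l:mom} applies. Define the random linear map
\[
\Lambda(a)=\Big(\sum_ja_je_j,\ (a_j^\circ)_j,\ \big(\textstyle\sum_{j\in h}a_je_j\big)_h\Big),\qquad a\in(\mathbb R^q)^n,
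\]
where $h$ ranges over clusters. By \eqref{e:linform} and Minkowski's inequality, $\|\Lambda(a)\|_r\le C\|a\|$ for nonrandom $a$.

Let $U=\Lambda(v)=(S,(v_j^\circ)_j,(m_h)_h)$, and write $F(S,G,V)=\Psi(U)$. On the support of $\Psi$, the sums $\sum_j\|v_j^\circ\|^2=\tr G$ and $\sum_h\|m_h\|^2=\tr V$ are bounded. The first two derivatives of $\Psi$ are therefore bounded in operator norm, uniformly in $n$. For any $\alpha\in(0,1]$ it follows that
\begin{equation}\label{e:taylor}
\begin{gathered}
|\Psi(U+\Delta)-\Psi(U)-\nabla\Psi(U)\cdot\Delta|\le C\|\Delta\|^{1+\alpha},\\
\|\nabla\Psi(U+\Delta)-\nabla\Psi(U)\|\le C\|\Delta\|^\alpha .
\end{gathered}
\end{equation}

\emph{Step 2: Removing a cluster.} Let $R^-$ be the block matrix $[R_{jk}]$ with all blocks inside a cluster set to zero, so that $\|R^-\|_{\op}\le2\sigma_n$. For a family $w$, let $w_g$ be its restriction to $g$, extended by zero, and let $P_gw=\Lambda(R^-w_g)$. Decompose
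\[
U=U_g+\Delta_g,\qquad\Delta_g=\Lambda(v_g)+P_gu .
\]
Both $U_g$ and the linear map $P_g$ are functions of the clusters other than $g$. Conditioning on $g$ and then using \eqref{e:linform} gives $\|P_gu\|_r\le C\kappa_g^{1/2}$. Working column by column gives $\|P_g\|_r\le C\kappa_g^{1/2}$.

For $i\in g$, let $v_i^0=b_i+\sum_{j\notin g}R_{ij}u_j$, which is independent of cluster $g$. Then
\begin{equation}\label{e:mg}
m_g=\sum_{i\in g}v_i^0e_i+\sum_{i,j\in g}R_{ij}e_iu_j .
\end{equation}
By \eqref{e:linform}, both $v_g$ and $v_g^0$ have $L^r$ norm at most $C\rho_g^{1/2}$. The same bound holds for the first sum in \eqref{e:mg}, by conditioning on the other clusters. It holds for the second sum directly if $g$ is a singleton, and by Lemma \ref{l:mom} otherwise. Thus
\begin{equation}\label{e:sizes}
\|m_g\|_r\le\|\Lambda(v_g)\|_r\le C\rho_g^{1/2},\qquad\|\Delta_g\|_r\le C(\rho_g+\kappa_g)^{1/2}.
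\end{equation}
Summing squares over $g$ bounds $G$ and $V$ in $L^{r/2}$. The bound on $S$ follows from Lemma \ref{l:mom}.

In the last two components of $U_g$, the entries that belong to $g$ are zero. Since the map $v\mapsto vv^\top$ has zero derivative at the origin,
\begin{equation}\label{e:grad}
\nabla\Psi(U_g)\cdot\Delta_g=m_g^\top\nabla_S\Psi(U_g)+\nabla\Psi(U_g)\cdot P_gu .
\end{equation}

\emph{Step 3: Moments within a cluster.} Let $\E_g$ integrate over cluster $g$ alone, and let $s$ be the stratum containing $g$. By \eqref{e:orth}, $\E e_i=0$ and $\E[e_iu_j]=0$ for all $i,j\in g$. Hence $\E_gm_g=0$. We claim that
\begin{equation}\label{e:third}
\E_g[m_gu_k^\top]=\omega_gR_{kk}\tau_s\qquad(k\in g),
\end{equation}
where $\omega_g=1$ for a singleton and $\omega_g=n_s^2/\{(n_s-1)(n_s-2)\}\le9/2$ for a pooled stratum. The singleton case is immediate from \eqref{e:mg}. In a pooled stratum, \eqref{e:orth} shows that $\E[e_iu_ju_k^\top]$ equals
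\[
\tau_s,\qquad-\frac{\tau_s}{n_s-1},\qquad\text{or}\qquad\frac{2\tau_s}{(n_s-1)(n_s-2)},
\]
according as $i,j,k$ take one, two, or three distinct values. In each case this is $\omega_g\tau_s\sum_{l\in s}J_{il}J_{jl}J_{kl}$. Because $(R_{ij})$ is centered, $\sum_{i,j\in s}R_{ij}J_{il}J_{jl}=R_{ll}$ and $\sum_{l\in s}R_{ll}J_{kl}=R_{kk}$. This proves \eqref{e:third}.

\emph{Step 4: Expansion.} Fix a unit vector $t$, and put $w_k=\omega_g\tau_sR_{kk}^\top t$ for $k\in g$. The $\tau_s$ are bounded, so $\|w_g\|\le C\rho_g^{1/2}$. Expand $\Psi$ around $U_g$ by \eqref{e:taylor} with $\alpha=\nu$, and use \eqref{e:grad} and Step 3. This gives
\[
\E[t^\top m_g\Psi(U)]=\E[t^\top m_gm_g^\top\nabla_S\Psi(U_g)]+\E[\nabla\Psi(U_g)\cdot P_gw]+O\big(\E[\|m_g\|\|\Delta_g\|^{1+\nu}]\big).
\]
Replacing $U_g$ by $U$ on the right costs at most $C\E[(\|m_g\|^2+\|P_gw\|)\|\Delta_g\|^\nu]$. By H\"older's inequality and \eqref{e:sizes}, each of these errors is at most
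\[
C\rho_g^{1/2}(\rho_g+\kappa_g)^{(1+\nu)/2}\le C\rho_n^{\nu/2}(\rho_g+\kappa_g).
\]
This bound does not require $\kappa_g$ to be small. Summing over $g$,
\[
\E[t^\top S\,\Psi(U)]=\E[t^\top V\nabla_S\Psi(U)]+\E[\nabla\Psi(U)\cdot\Lambda(R^-w)]+O(\rho_n^{\nu/2}).
\]
The middle term on the right is at most $C\|R^-w\|\le C\sigma_n\|w\|\le C\zeta_n$ in absolute value.
\end{proof}

\begin{lemma}[Concentration]\label{l:conc}
If the cluster sizes are bounded and $\rho_n+\sigma_n\to0$, then $\var F(G^*,V^*)\to0$ for every smooth $F$ with compact support.
\end{lemma}

\begin{proof}
Keep the notation of the previous proof, and let constants depend on the bound on cluster sizes. Now $\Psi$ ignores the first component of $U$, which we delete from $\Lambda$ and $P_g$. The inequality of Efron and Stein (1981) for independent clusters gives $\var\Psi(U)\le\sum_g\E\{\Psi(U)-\Psi(U_g)\}^2$, because $U_g$ does not depend on cluster $g$. By \eqref{e:linform},
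\[
\E_g\{\nabla\Psi(U_g)\cdot P_gu\}^2\le C\|P_g^\top\nabla\Psi(U_g)\|^2 .
\]
Use \eqref{e:grad}, \eqref{e:sizes}, and both parts of \eqref{e:taylor} with $\alpha=\nu/2$ to obtain
\[
\var\Psi(U)\le C\sum_g(\rho_g+\kappa_g)^{1+\nu/2}+C\,\E\sum_g\|P_g^\top\nabla\Psi(U)\|^2 .
\]
The first sum vanishes because $\kappa_g\le C\sigma_n^2$. The second term is at most $C\E\|\Lambda R^-\|_{\op}^2$. Split each $e_j$ in $\Lambda$ according to whether $|e_j|\le t$. The bounded part, together with the component $a\mapsto a^\circ$, contributes at most $C(1+t^2)\sigma_n^2$. The remainder has expected squared Frobenius norm at most $C\sum_j\ell_j\E[e_j^21\{|e_j|>t\}]\le Ct^{-2\nu}$. Let $n\to\infty$ and then $t\to\infty$.
\end{proof}

\end{document}
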